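# Instability and Exact Convergence Factors of a Three-Term Hestenes-Stiefel Type Method for Monotone Equations With Nearly Scalar Jacobian

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This article studies the three-term Hestenes-Stiefel type projection method of Abubakar *et al.* near an interior solution whose Jacobian is close to a positive multiple of the identity. In every dimension, the angle between the search direction and the negative residual follows an explicit one-dimensional map, up to a small error. Apart from borderline step sizes, this gives a sharp stability threshold. Above it, the angle is eventually bounded away from zero for all nearby starting points outside an explicit exceptional set. This is proved for linear operators and for operators that apply one function, with nonzero second derivative, to each coordinate. For suitable parameters, an arbitrarily small correction to the residual direction moves the rate of convergence arbitrarily close to one. With the published parameters, exactly three convergence factors occur on one of the method's own test problems, approximately 0.101, 0.802 and 0.861. On another, which is affine, every number in $[0.68,0.94]$ is the convergence factor of some run, and some runs have no convergence factor.

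**INDEX TERMS** Derivative-free algorithm, monotone operator equations, projection technique, convergence factor, interval map.

## I. INTRODUCTION

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be closed and convex, and let $G$ be a continuous monotone operator. We consider the equation

$$G(v)=0,\qquad v\in\Omega. \tag{1}$$

Many derivative-free methods for (1) combine a conjugate gradient type direction with the hyperplane projection of Solodov and Svaiter [2]. Li and Li [3] did so with modified Polak-Ribière-Polyak (PRP) directions. Liu and Feng [4] used a Dai-Yuan type direction and proved linear convergence under a local error bound. Abubakar *et al.* [1] adapted the three-term Hestenes-Stiefel direction of Baluch *et al.* [5], proved global convergence, and credited the performance of their method partly to its three-term form. More recently, Hamiss *et al.* [6] studied spectral variants, and Yoon *et al.* [7] analyzed the projection step as an extragradient method with a Polyak-type step size. Such results give convergence and upper bounds on its rate. They do not determine the rate of a run or the effect of the memory terms on it.

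The tables of [1] show that this effect needs an explanation. In Problem 6 of that article, the Jacobian at the solution is a multiple of the identity. For $n=10^5$, the method takes 8 iterations from $(1,\dots,1)$ but 67 from $(0,1/n,\dots,(n-1)/n)$. Why should a perfectly conditioned problem have two such different speeds, and which speeds are possible? The question also concerns benchmarking, since separable problems and constant starting vectors remain common. For example, eight of the ten starting points in [6] are constant.

Exact asymptotics are better understood for gradient methods on quadratic functions. Akaike [8] and Forsythe [9] studied the normalized iterates, and Colbrook *et al.* [10] recently resolved Forsythe's conjecture. Pronzato *et al.* [11] and van den Doel and Ascher [12] investigated chaos in gradient methods. Li and Wang [13] reduced cyclic steepest descent with two eigenvalues to a scalar recurrence. We borrow the idea of normalizing the iteration from this literature. There, the nontrivial dynamics come from distinct eigenvalues. Here they persist with a single eigenvalue.

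We derive the scalar map that governs the method of [1] near an interior solution with nearly scalar Jacobian. Under assumptions (A1)-(A3) below, Theorem 8 gives the stability threshold and identifies the starting points that escape the instability. Theorem 11 shows that, for suitable parameters, the slowdown is arbitrarily large on an open set of linear problems. With the parameters of [1], Theorem 12 finds all convergence factors on its Problem 6, and Theorem 13 exhibits chaotic runs on its Problem 8. Finally, we compare the predictions with the published tables and give a modification that removes the instability.

## II. ALGORITHM

In this section we recall the method of [1]. Write $G_t=G(v_t)$ and $y_t=G_{t+1}-G_t$. The directions are $d_0=-G_0$ and

$$d_{t+1}=-G_{t+1}+K_tG_{t+1},\qquad K_t=\frac{d_ty_t^T-y_td_t^T}{D_t}, \tag{2}$$

$$D_t=\|d_t\|^2+\max\{0,\langle d_t,y_t\rangle\}+\gamma\|G_{t+1}\|\|d_t\|. \tag{3}$$

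These are formulas (7)-(11) of [1], with the index of $y$ in its formula (7) read as in the proofs of that article.

*Remark 1:* The matrix $K_t$ is skew-symmetric, so $\langle G_t,d_t\rangle=-\|G_t\|^2$ for all $t$. On a plane containing $d_t$ and $y_t$, it is a quarter turn multiplied by $|\det(d_t,y_t)|/D_t$. It vanishes on the orthogonal complement. In particular, $\|K_t\|\le\|y_t\|/\|d_t\|$.

*Definition 2:* For $G_t\neq0$, put

$$k_t=\frac{\|d_t+G_t\|}{\|G_t\|},\qquad r_t=\frac{\|G_{t+1}\|}{\|G_t\|}.$$

Thus $k_t$ is the tangent of the angle between $d_t$ and $-G_t$, and $\|d_t\|^2=(1+k_t^2)\|G_t\|^2$. We set $k_t=0$ if $G_t=0$. The *convergence factor* of an infinite run is $\lim_t\|G_t\|^{1/t}$, when this limit exists.

We use exact arithmetic and zero tolerance.

**Algorithm 1**

**Step 0.** The data are $v_0\in\Omega$, $\sigma,\mu,\gamma>0$, $\rho\in(0,1)$ and $\lambda\in(0,2)$. Begin with $t=0$.

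**Step 1.** Terminate if $G_t=0$. Otherwise form $d_t$ as above.

**Step 2.** Let $\alpha_t$ be the largest $\alpha\in\{\mu,\mu\rho,\mu\rho^2,\dots\}$ with

$$-\langle G(v_t+\alpha d_t),d_t\rangle\ge\sigma\alpha\|d_t\|^2. \tag{4}$$

**Step 3.** With $w_t=v_t+\alpha_td_t$, $H_t=G(w_t)$ and $\zeta_t=\langle H_t,v_t-w_t\rangle/\|H_t\|^2$, put $v_{t+1}=P_\Omega(v_t-\lambda\zeta_tH_t)$. Increase $t$ and return to Step 1.

Here $P_\Omega$ is the Euclidean projection. Its nonexpansiveness and Remark 1 give

$$\|v_{t+1}-v_t\|\le\lambda\alpha_t\|d_t\|,\qquad k_{t+1}\le\|y_t\|/\|d_t\|. \tag{5}$$

If $v^*$ solves (1), then $\langle H_t,w_t-v^*\rangle\ge0$. Expanding the square gives the standard estimate [2]

$$\|v_t-\lambda\zeta_tH_t-v^*\|^2\le\|v_t-v^*\|^2-\lambda(2-\lambda)\zeta_t^2\|H_t\|^2. \tag{6}$$

## III. CONVERGENCE ANALYSIS

Translate the solution to the origin and fix $c>0$. Let $\nu(v)$ be the component of $G(v)$ orthogonal to $v$, with $\nu(0)=0$. Let $\alpha_*$ be the largest number $\mu\rho^i$ with $\mu\rho^i(c+\sigma)<1$, and put

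$$a_*=c\alpha_*,\qquad m=1-\lambda a_*,\qquad k_\sigma=\Big(\frac1{\alpha_*(c+\sigma)}-1\Big)^{1/2}.$$

We use the following assumptions.

**(A1)** The ball $B=\{\|v\|\le R\}$ lies in $\Omega$, $G(0)=0$, and $N(v)=G(v)-cv$ is $\varepsilon$-Lipschitz on $B$.

**(A2)** For some integer $p\ge1$, $\|\nu(\theta v)-\theta^p\nu(v)\|\le\varepsilon\|\nu(v)\|$ whenever $v\in B$ and $|\theta|\le1$.

**(A3)** $m\ne0$, and $\mu\rho^i(c+\sigma)\ne1$ for all $i\ge0$.

Put $B_0=\{\|v\|\le R/(1+8c\mu)\}$. Unless stated otherwise, constants and the meaning of "small" depend only on $c$, $p$ and the parameters of Algorithm 1. They never depend on $n$. We speak of the *scalar case* if $G$ is $C^1$ near $0$ and $G'(0)=cI$.

*Remark 3:* Two classes satisfy (A1) and (A2) at an interior solution.

(a) If $G(v)=Av$ with $\|A-cI\|\le\varepsilon$, take $p=1$. For $v\neq0$, $\nu(v)=0$ exactly when $v$ is an eigenvector of $A$.

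(b) Let $G(v)=(g(v_i))_i$, where $g\in C^2$, $g(0)=0$, $g'(0)=c$ and $g''(0)\ne0$. In this remark, subscripts denote coordinates. Write $g(\xi)=\xi\phi(\xi)$, so that $\phi\in C^1$ and $\phi'(0)\ne0$. Put $\bar v=\sum v_i^3/\|v\|^2$ and $\pi=(v_i(v_i-\bar v))_i$. Then $\pi\perp v$. By the mean value theorem, $G(\theta v)-\theta\phi(\theta\bar v)v$ has coordinates $\theta^2\phi'(\xi_i)\pi_i$ with $|\xi_i|\le R$. Hence

$$\|\nu(\theta v)-\theta^2\phi'(0)\pi\|\le\max_{|\xi|\le R}|\phi'(\xi)-\phi'(0)|\,\|\pi\|.$$

For any $\varepsilon>0$, both assumptions therefore hold with $p=2$ and a radius independent of $n$. On such a ball, $\nu(v)=0$ exactly when all nonzero coordinates of $v$ are equal.

We now introduce the scalar map. For $0<a<1$, $b=1-a$ and $0\le k<\sqrt{b/a}$, put

$$x=k^2,\qquad e=b-ax,\qquad z=\frac{b^2+a^2x}{\lambda ae},\qquad W=(z-b)^2+a^2x,$$

$$\psi=e+(1+x)z+\gamma\sqrt{(1+x)W},\qquad f_a(k)=\frac k\psi,\qquad q_a(k)=\frac{\sqrt W}z. \tag{7}$$

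Also put $\chi_a(k)=-kf_a'(k)/f_a(k)$ for $k>0$, and

$$\Lambda(a)=f_a'(0)=\frac{\lambda a}{(1-a)(1+\lambda a+\gamma|1-\lambda a|)}.$$

When $a=a_*$ we write $f,q,\chi,\Lambda$.

*Lemma 4:* Let $G(v)=c(v-v^*)$, and suppose that $P_\Omega$ does not move its argument at step $t$. With $a=c\alpha_t$,

$$k_{t+1}=f_a(k_t),\qquad r_t=q_a(k_t).$$

*Proof:* The step takes place in a plane containing $G_t$ and $d_t$. After scaling, take $G_t=(1,0)$ and $d_t=-(1,k)$. Then $H_t=(b,-ak)$, and $-\langle H_t,d_t\rangle=e$ is positive by (4). It follows that

$$y_t=-H_t/z,\qquad G_{t+1}=(z-b,ak)/z,\qquad\langle d_t,y_t\rangle=e/z,\qquad|\det(d_t,y_t)|=k/z.$$

Thus $r_t=\sqrt W/z$ and $D_t=\psi/z$. Remark 1 gives $k_{t+1}=\|K_t\|=k/\psi$. ∎

*Lemma 5:* Let $0<a<1$.

(i) The function $q_a$ increases strictly from $|1-\lambda a|$ to $1$.

(ii) The ratio $f_a(k)/k$ decreases strictly from $\Lambda(a)$ to $0$. The function $\chi_a$ is nondecreasing and exceeds $-1$.

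(iii) The map $f_a$ has a positive fixed point $\bar k$, necessarily unique, if and only if $\Lambda(a)>1$. This is equivalent to

$$\lambda a^2>(1-a)(1+\gamma|1-\lambda a|). \tag{8}$$

*Proof:* The quantity $Y=b/(ae)$ increases from $1/a$ to infinity. Since $b^2+a^2x=b-ae$, we have $z=(Y-1)/\lambda$ and

$$q_a^2=1-\lambda b\Big(\frac\lambda Y+\frac{2-\lambda}{Y-1}\Big).$$

This proves (i).

For (ii), expand in powers of $x$, using $Y=a^{-1}\sum_j(ax/b)^j$. All coefficients of $z$ are positive, and its linear coefficient is $1/(\lambda b)>a$. Hence all coefficients of $e+(1+x)z$ are positive.

For $j\ge2$, the coefficient of $x^j$ in $W$ is a positive multiple of

$$j+1-2a(1+\lambda b)\ge3-2a(3-2a)>0.$$

The linear coefficient of $W$ is $a^2-2a(\lambda a-1)/(\lambda a)^2$. It is positive if $\lambda a\le1$. Otherwise $a>1/2$, and it is at least $a^2-a/2>0$. The constant term is a square.

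Therefore $\psi$ has positive derivative for $k>0$, and it tends to infinity with $z$. A nonzero power series in $k^2$ with nonnegative coefficients is a log-convex function of $\log k$. Sums, products and square roots preserve log-convexity, so $\psi$ has this property too. Since $\chi_a=d\log\psi/d\log k-1$, (ii) follows. Part (iii) follows from (ii) and a rearrangement. ∎

By (i), for a given step size, every deviation from $-G_t$ slows the method in this model.

*Lemma 6:* Let (A1) hold with $\varepsilon$ small. Suppose $0\ne v_t\in B_0$ and $k_t\le3$, and put $a_t=c\alpha_t$. Then $P_\Omega$ does not move its argument, $\|v_{t+1}\|\le\|v_t\|$ and $k_{t+1}\le2$. The pair $(a_t,k_t)$ lies in a fixed compact subset $\mathcal K$ of the domain of (7), and

$$k_{t+1}=f_{a_t}(k_t)+O(\varepsilon),\qquad r_t=q_{a_t}(k_t)+O(\varepsilon). \tag{9}$$

In the scalar case, these errors tend to zero along the run. If (A3) holds and $h<k_\sigma$, then $k_t\le h$ implies $\alpha_t=\alpha_*$, provided $\varepsilon$ is also small in terms of $h$.

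*Proof:* Take $\varepsilon\le\min\{c,\sigma\}/2$. Since $\|d_t\|\le8c\|v_t\|$, all trial points lie in $B$, where $G$ is monotone. By (A1), condition (4) reads

$$\alpha(c+\sigma+\vartheta)(1+k_t^2)\le1$$

for some $|\vartheta|\le\varepsilon$ depending on $\alpha$. This proves the assertion about $\alpha_*$. It also gives

$$\alpha_t\ge\min\Big\{\mu,\frac{\rho}{10(c+2\sigma)}\Big\},\qquad e\ge\frac{\sigma\alpha_t}2,\qquad\alpha_t(c+\varepsilon)(1+k_t^2)\le1. \tag{10}$$

The first two bounds define $\mathcal K$. The third and (5) give $k_{t+1}\le\lambda$. The assertions about $P_\Omega$ and $\|v_{t+1}\|$ follow from (6).

Scale so that $\|G_t\|=1$. Compare the step with the one for the affine operator $G_t+c(v-v_t)$, using the same $d_t$ and $\alpha_t$, and mark the quantities of the latter by hats. The computation in Lemma 4 applies because $e>0$. We have $H_t-\hat H_t=O(\varepsilon)$, $\|\hat H_t\|\ge e$ and $D_t,\hat D_t\ge1$. Consequently $\zeta_t$, $y_t$, $G_{t+1}$ and $K_t$ all differ from their counterparts by $O(\varepsilon)$. This proves the estimate for $r_t$.

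The unit vectors along $G_{t+1}$ and $\hat G_{t+1}$ differ by $O(\varepsilon/q_{a_t}(k_t))$, while

$$\|\hat K_t\|=f_{a_t}(k_t)\le k_t/z\le q_{a_t}(k_t)/a_t.$$

This proves the estimate for $k_{t+1}$. If either residual vanishes, the same inequality shows that both $k_{t+1}$ and $f_{a_t}(k_t)$ are $O(\varepsilon)$.

Finally, $r_t\le\max_{\mathcal K}q_a(k)+O(\varepsilon)<1$, so the iterates tend to zero. In the scalar case we may therefore apply (9) on smaller and smaller balls, with $\varepsilon\to0$. ∎

*Lemma 7:* Let (A1) and (A3) hold with $\Lambda>1$. For each $\delta>0$ there are $\kappa,\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$, $v_T\in B_0$ and $\delta\le k_T\le3$, then the run is infinite and $k_t\ge\kappa$ for all $t\ge T$.

*Proof:* Decrease $\delta$ so that $\delta<k_\sigma$ and $f(k)\ge\Lambda'k$ on $[0,\delta]$ for some $\Lambda'>1$. On $\mathcal K$ we have $f_a(k)\ge c_0k$ for some $c_0\in(0,1]$. Put $\kappa=c_0\delta/2$.

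If $k_t\ge\delta$, then (9) gives $k_{t+1}\ge2\kappa-O(\varepsilon)$. If $\kappa\le k_t\le\delta$, then $\alpha_t=\alpha_*$ and $k_{t+1}\ge\Lambda'\kappa-O(\varepsilon)$. Both bounds are at least $\kappa$ for small $\varepsilon$. ∎

Every run starts at the fixed point $k_0=0$. The next theorem determines which runs leave it.

*Theorem 8:* Let (A1) and (A3) hold with $\varepsilon$ small, and let $0\ne v_0\in B_0$.

(i) If $\Lambda<1$, then $k_t=O(\varepsilon)$ and $r_t=|m|+O(\varepsilon)$ for all $t$.

(ii) If (A2) holds and $\nu(v_0)=0$, then $k_t=0$ and $r_t=|m|+O(\varepsilon)$ for all $t$.

(iii) If (A2) holds, $\Lambda>1$ and $\nu(v_0)\ne0$, then the run is infinite and $k_t\ge\kappa$ for all large $t$. The constant $\kappa>0$ is independent of $n$, $\varepsilon$ and $v_0$.

*Proof:* In (i), induction and Lemmas 5 and 6 give $\alpha_t=\alpha_*$ and $k_{t+1}\le\Lambda k_t+O(\varepsilon)$, which suffices. In (ii), (A2) shows that $\nu$ vanishes on the segment $[-v_0,v_0]$. By induction, $v_t$ and $w_t$ stay on this segment and $K_t=0$.

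For (iii) we use a cone argument of the kind standard in hyperbolic dynamics [14]. By Lemma 7, it is enough to find a constant $\delta>0$ for which the conditions $\varepsilon\le\delta$ and $\sup_tk_t\le\delta$ are contradictory. Suppose they hold with $\delta$ small. Then $\alpha_t=\alpha_*$ and $r_t=|m|+O(\delta)>0$, so the run is infinite. Write

$$a=a_*,\qquad s=\lambda a/b,\qquad\Delta=1+\lambda a+\gamma|m|,\qquad\text{so that }\Lambda=s/\Delta.$$

Let $P_t$ be the orthogonal projector onto $v_t^\perp$, and put $\nu_t=\nu(v_t)$ and $u_t=P_t(d_t+G_t)$.

Fix $t$ and scale so that $\|v_t\|=1$. Put $j=P_td_t=u_t-\nu_t$ and $\eta=\|u_t\|+\|\nu_t\|=O(\delta)$. The symbol $\approx$ will mean equality up to $O(\delta\eta)$. Up to $O(\delta)$, the vectors

$$d_t,\quad w_t,\quad H_t,\quad v_{t+1},\quad G_{t+1},\quad y_t$$

equal $v_t$ multiplied by $-c,\ b,\ cb,\ m,\ cm,\ -c\lambda a$, respectively. Also $c\lambda\zeta_t=s+O(\delta)$ and $D_t=c^2\Delta+O(\delta)$.

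Since $0<b<1$ and $0<|m|<1$, assumptions (A1) and (A2) give

$$P_tN(\theta v_t+\xi)\approx\theta_0^p\nu_t$$

whenever $\theta_0\in\{b,m\}$, $\theta=\theta_0+O(\delta)$ and $\|\xi\|=O(\eta)$. Applying this first to $w_t$ and then to $v_{t+1}$, we obtain

$$P_tH_t\approx aj+b^p\nu_t,\qquad cP_tv_{t+1}\approx-s(aj+b^p\nu_t),$$

$$P_tN(v_{t+1})\approx m^p\nu_t,\qquad P_ty_t\approx-saj-(sb^p+1-m^p)\nu_t.$$

Because $sa+\lambda a=s$, formula (2) yields

$$P_tK_tG_{t+1}\approx\frac m\Delta(P_ty_t-\lambda aj)\approx-\frac m\Delta\big(sj+(sb^p+1-m^p)\nu_t\big).$$

Now $\|P_{t+1}-P_t\|=O(\eta)$, and both $N(v_{t+1})$ and $K_tG_{t+1}$ are $O(\delta)$. We may therefore replace $P_t$ by $P_{t+1}$ on these two vectors. This gives

$$\nu_{t+1}\approx m^p\nu_t,\qquad u_{t+1}\approx-m(\Lambda u_t-E\nu_t),\qquad E=\frac{s(1-b^p)-(1-m^p)}\Delta. \tag{11}$$

We claim that $E>0$. By (8), $\lambda a^2>b$. Hence $sa>1$ and $a>1/2$, and the latter gives $sa>\lambda a$. Therefore

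$$s(1-b^p)\ge sa>\max\{1,\lambda a\}\ge1-m^p.$$

Put $\omega=E/(\Lambda+m^{p-1})>0$ and

$$X_t=\|u_t-\omega\nu_t\|/\|v_t\|,\qquad Z_t=\omega\|\nu_t\|/\|v_t\|.$$

By (11), $u_{t+1}-\omega\nu_{t+1}\approx-m\Lambda(u_t-\omega\nu_t)$. Thus, for a constant $C$,

$$X_{t+1}\ge\Lambda X_t-C\delta(X_t+Z_t),\qquad Z_{t+1}\le Z_t+C\delta(X_t+Z_t).$$

Since $u_0=0$, we have $X_0=Z_0>0$. If $4C\delta<\Lambda-1$, induction gives $Z_t\le X_t$ and $X_{t+1}\ge\frac12(\Lambda+1)X_t$. This contradicts $X_t=O(\delta)$. ∎

*Remark 9:* The instability is not caused by the particular denominator (3). Replacing it by $\|G_t\|^2$ gives the three-term PRP direction of [15]. Then $f_a=k/z$ and $\Delta=1$, and (10) still gives $k_{t+1}\le\lambda$. With these substitutions, the proof of (iii) applies whenever $\lambda a_*^2>1-a_*$.

*Corollary 10:* In case (iii) of Theorem 8, suppose that some $h\in(0,k_\sigma)$ satisfies $\max_{[0,h]}f<h$ and $\chi(h)<1$. Then, with smallness and constants also depending on $h$, we have $k_t\le h$ for all $t$ and

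$$\limsup_t|r_t-q(\bar k)|=O(\varepsilon).$$

In the scalar case, $r_t\to q(\bar k)>|m|$.

*Proof:* By induction, $k_t\le h$ and $\alpha_t=\alpha_*$. Eventually $k_t\in[\kappa,h]$, and we may assume that this interval contains $\bar k$. By Lemma 5, $|\chi|\le\chi_0<1$ on it. Hence

$$|\log(k_{t+1}/\bar k)|\le\chi_0|\log(k_t/\bar k)|+O(\varepsilon).$$

The conclusions follow from Lemma 6. ∎

Increasing $\gamma$ makes the correction in (2) smaller. Nevertheless, it can make the slowdown arbitrarily large.

*Theorem 11:* Fix $\sigma,\mu,\rho,\lambda$ and $\tau\in(0,1)$. For every sufficiently large $\gamma$ there are $c,\varepsilon>0$ with the following property. Let $\Omega=\mathbb R^n$ and $G(v)=Av$, where $\|A-cI\|\le\varepsilon$. If $v_0\ne0$ is not an eigenvector of $A$, then

$$\sup_tk_t\le\tau,\qquad\liminf_tr_t\ge1-\tau.$$

If $d_t=-G_t$ is used instead, then $r_t\le|1-\lambda|+\tau$ at every step.

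*Proof:* Put $S=2/\tau$, $b=\lambda/(S\gamma)$ and $a=1-b$. Choose $\alpha=\mu\rho^i$ with $\sigma\alpha\le b/2$, and put $c=a/\alpha$. For large $\gamma$ we have $a>\rho$ and $\lambda a\neq1$. Thus $\alpha_*=\alpha$, (A3) holds, and $k_\sigma^2\ge b/2$.

For fixed $\xi>0$ and $\gamma\to\infty$, formulas (7) give

$$\frac{f(b\xi)}b\to\Phi(\xi)=\frac{S\xi}{\sqrt{(1+\xi^2)(\xi^2+(1-\lambda)^2)}},\qquad q(b\xi)^2\to1-\frac{\lambda(2-\lambda)}{1+\xi^2}.$$

At $\xi_0=\sqrt{S-1}$ we have $\Phi(\xi_0)>\xi_0$. For large $\gamma$, Lemma 5 therefore gives $\Lambda>1$, $\bar k>b\xi_0$ and $q(\bar k)\ge1-1/S-o(1)>1-\tau$.

Take $h=2/\gamma=b\xi_1$, where $\xi_1=2S/\lambda$. Since $\psi\ge\gamma ak$, we have $f\le1/(\gamma a)<h<\min\{\tau,k_\sigma\}$ for large $\gamma$. As $\chi$ is nondecreasing,

$$\chi(h)\le\log_2\frac{f(h)}{f(2h)}\to\log_2\frac{\Phi(\xi_1)}{\Phi(2\xi_1)}<1.$$

The last inequality holds because $\xi\Phi(\xi)$ is strictly increasing. Remark 3(a) and Corollary 10, with $R$ arbitrarily large, prove the first assertion.

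For $d_t=-G_t$, (9) gives $r_t=|1-\lambda a|+O(\varepsilon)$, which proves the second. ∎

## IV. NUMERICAL EXAMPLES

In this section the parameters are those of [1]:

$$\sigma=0.001,\quad\mu=1,\quad\rho=0.7,\quad\gamma=1.7,\quad\lambda=1.2.$$

For $a\le5/6$, condition (8) becomes $(a-9/14)(a-5)<0$, and it also holds for $5/6<a<1$. The threshold is therefore exactly $a=9/14$.

We keep the problem numbers of [1]. The proofs use finitely many values of the explicit functions (7), listed in the Appendix.

*Problem 6:* The operator applies $g(\xi)=\xi-\sin|\xi-1|$ to each coordinate. The set $\Omega$ consists of the vectors whose coordinates are at least $-1$ and have sum at most $n$.

The unique solution $v^*$ is interior and has all coordinates equal to $0.48902657\ldots$. Remark 3(b) applies, with

$$c\approx1.8722689,\quad\alpha_*=0.49,\quad a_*\approx0.9174118,\quad k_\sigma>0.29.$$

*Theorem 12:* For Problem 6 there are three numbers, independent of $n\ge2$,

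$$\varrho_1=|m|=0.10089\ldots,\qquad\varrho_2\in(0.800,0.804),\qquad\varrho_3\in(0.860,0.863),$$

with the following properties.

(i) Every infinite run, from any $v_0\in\Omega$, has convergence factor $\varrho_1$, $\varrho_2$ or $\varrho_3$.

(ii) In a ball about $v^*$ of radius independent of $n$, every $v_0\ne v^*$ gives an infinite run. Its factor is $\varrho_1$ if and only if all nonzero coordinates of $v_0-v^*$ are equal.

(iii) Every neighborhood of $v^*$ contains a nonempty open set of starting points with factor $\varrho_2$, and a starting point with factor $\varrho_3$.

*Proof:* We first describe $f$, using Lemma 5 and Table 2. Since $\chi(0.07)<0<\chi(0.08)<0.05$,

$$\max f\le f(0.08)(8/7)^{0.05}<0.209.$$

Moreover, $f$ decreases on $J=[0.08,0.21]$ and maps $J$ into its interior, and $0.149<\bar k<0.15$. The map $F=f\circ f$ increases on $J$. Its slope in logarithmic coordinates is $\chi(k)\chi(f(k))$.

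- On $[0.08,0.1]$ this slope is at most $\chi(0.1)\chi(0.21)<1$. Also, $f$ maps each of $[0.0855,0.0865]$ and $[0.2057,0.2062]$ into the other. Thus $F$ maps $[0.08,0.1]$ into its interior and has exactly one fixed point $k_-$ there. This point lies in $[0.0855,0.0865]$.
- The first five iterates of $0.13$ under $F$ are $0.1245$, $0.1180$, $0.1105$, $0.1029$ and $0.0960$, to four decimals. An orbit of an increasing map cannot cross a fixed point, so there is none in $[0.1,0.13]$.
- On $[0.13,0.14]$ the slope is at least $\chi(0.13)\chi(0.16)>1$. On $[0.14,\bar k]$ it is at least $\chi(0.14)\chi(0.149)>1$. Thus $\bar k$ is the only fixed point in $[0.13,\bar k]$.

The map $f$ exchanges the fixed points of $F$ on the two sides of $\bar k$. Hence the fixed points in $J$ are $k_-$, $\bar k$ and $k_+=f(k_-)$. Put

$$\varrho_2=\sqrt{q(k_-)q(k_+)},\qquad\varrho_3=q(\bar k).$$

The stated enclosures follow from Table 2 and the monotonicity of $q$.

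(i) The operator is monotone and 2-Lipschitz on $\mathbb R^n$, so (5) gives $k_t\le2.4$. Condition (4) holds whenever $\alpha(2+\sigma)(1+k_t^2)\le1$, so $\alpha_t$ is bounded away from zero. Since $\|H_t\|\le3\|d_t\|$, we have $\zeta_t\|H_t\|\ge\sigma\alpha_t^2\|G_t\|/3$. By (6), the iterates are bounded and $G_t\to0$. Hence $v_t\to v^*$, and (9) holds with errors tending to zero.

If $k_t\to0$, then $r_t\to\varrho_1$. Otherwise Lemma 7, applied on a sufficiently small ball, gives $\liminf k_t>0$.

The finitely many possible steps below $\alpha_*$ have $a\le0.7a_*<9/14$. At such steps, $k_{t+1}\le\Lambda_1k_t+o(1)$ with a fixed $\Lambda_1<1$. Steps above $\alpha_*$ are eventually rejected. Thus $\alpha_*$ is used at arbitrarily late times. After a sufficiently late use, $k_t<0.21<k_\sigma$ holds permanently and every step equals $\alpha_*$. Consequently $k_{t+1}=f(k_t)+o(1)$.

The set $\mathcal L\subset(0,0.209]$ of limit points of $(k_t)$ satisfies $f(\mathcal L)=\mathcal L$. Its minimum equals $f(k')$ for some $k'\in\mathcal L$. Then $f(k')\le k'$, so $k'\ge\bar k$ and $\min\mathcal L\ge f(0.21)>0.08$. Hence eventually $k_t\in J$ and $k_{t+2}=F(k_t)+o(1)$.

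Since $F$ is increasing, the sequence $(k_{2j})$ can eventually cross a given non-fixed point of $F$ in only one direction. As $F$ has finitely many fixed points, this sequence converges to one of them. By (9), the convergence factor is $\varrho_2$ or $\varrho_3$.

(ii) This follows from the preceding argument, Theorem 8 and Remark 3(b).

(iii) For starting points in a small punctured ball, every step equals $\alpha_*$, so each $k_T$ depends continuously on $v_0$. If $k_T\in(0.08,0.1)$, then (9) keeps $k_{T+2j}$ in this interval, and so $k_{T+2j}\to k_-$. The sets

$$O_i=\{v_0:\ k_{2j+i}\to k_-\},\qquad i=0,1,$$

are therefore open in this ball, and they are disjoint.

Consider $v_0=v^*+\delta(1,\theta,0,\dots,0)$, with $\delta$ small and $0\le\theta\le1/2$. At $\theta=0$, all $k_T$ vanish. At $\theta=1/2$, $k_T>0.081$ for all large $T$. For each large $T$, some intermediate $\theta$ therefore gives $k_T=0.081$. Thus both $O_0$ and $O_1$ meet the connected segment $0<\theta\le1/2$, and they cannot cover it. By (ii), a point outside both has factor $\varrho_3$. ∎

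*Problem 8:* The operator applies $g(\xi)=\sqrt8\,\xi-1$ to each coordinate, and $\Omega=\mathbb R^n_+$.

Here $\alpha_*=0.343$, $a_*=0.343\sqrt8$, $m=-0.16418\ldots$ and $k_\sigma>0.174$. Constant starting vectors other than the solution give the factor $|m|$. A single active projection onto $\Omega$ can change this completely.

*Theorem 13:* For Problem 8 and any $n\ge2$, every number in $[0.68,0.94]$ is the convergence factor of some run. There are infinite runs with no convergence factor. For every integer $P\ge1$, there is a run for which $(r_t)$ is eventually periodic with least period $P$.

*Proof:* We use the interval covering argument of Li and Yorke [16]. Put $I_0=[0.003,0.015]$ and $I_1=[0.05,0.172]$. By Lemma 5 and Table 3, $f$ is monotone on each interval, and

$$f(I_0)\supset I_1,\qquad f(I_1)\supset I_0\cup I_1.$$

Every binary sequence without two consecutive zeros is therefore the itinerary of an orbit of $f$. The points that follow its first $T$ symbols form a compact interval.

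These intervals shrink exponentially. Indeed, $|\chi|>1/2$ on $I_0\cup I_1$, while $\chi>1.03$ for $k\ge0.07$ and $\chi>4.07$ for $k\ge0.137$. Along such an orbit, a point of $I_0$ is preceded by a point above $0.137$. A point of $[0.05,0.07]$ is followed by one. Group these points with the indicated neighbors, leaving all other points single. Apart from its two ends, an orbit segment then splits into groups of at most three points, each with product of $|\chi|$ greater than $1.01$. The mean value theorem in logarithmic coordinates proves the claim.

Thus an itinerary determines its orbit. Moreover, if two orbits share $T$ consecutive symbols, their sums of $\log q$ over those steps differ by at most a constant independent of $T$.

The geometric mean of $q$ along the itinerary $1^\infty$ is $q(\bar k)>q(0.09)>0.94$. Along $(01)^\infty$ it is less than $\sqrt{q(0.015)}<0.68$. For $0<\theta<1$, concatenate the blocks

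$$(01)^{\lceil\theta j\rceil}\,1^{\lceil2(1-\theta)j\rceil},\qquad j=1,2,\dots.$$

The first $M$ blocks have length of order $M^2$ and contribute a total error $O(M)$. The mean of $\log q$ therefore converges to the convex combination of the two periodic means with weight $\theta$ on $(01)^\infty$. Hence every geometric mean in $[0.68,0.94]$ occurs.

Alternating the two patterns with sufficiently rapidly growing lengths gives a mean with no limit. The itineraries $01^\infty$ and $(01^{P-1})^\infty$, $P\ge2$, give every eventual period. The values of $q$ have the same period because $q$ is injective.

All these orbits begin in $I_0$. It remains to realize them by Algorithm 1. Use the coordinates $\xi_t=\sqrt8(v_t-v^*)$, in which $\Omega=[-1,\infty)^n$. Take $\xi_0=(X,6,0,\dots,0)$ with $6\le X\le15$. Then $\xi_1=(\max\{mX,-1\},6m,0,\dots,0)$, and Remark 1 gives

$$k_1=\frac{|\det(\xi_0,\xi_1)|}{2\|\xi_0\|^2-\langle\xi_0,\xi_1\rangle+\gamma\|\xi_0\|\|\xi_1\|}.$$

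This is continuous in $X$. It equals $0$ at $X=6$ and $0.01509\ldots$ at $X=15$, so $k_1$ can be any point of $I_0$.

Before projection, the next iterate has norm at most $\sqrt2\,q(0.015)<1$, and later norms decrease. Hence $P_\Omega$ never acts again. Since $0.172<k_\sigma$, Lemma 4 gives $k_{t+1}=f(k_t)$ and $r_t=q(k_t)$ for all $t\ge1$ along the chosen orbit. ∎

### A. COMPARISON WITH THE PUBLISHED RUNS

The following is a consistency check and is not used in any proof. For a separable problem and a fixed starting profile, the residual at a given iteration is approximately proportional to $\sqrt n$. Suppose the runs for $n=5000$ and $n=10^5$ stop after $T_1$ and $T_2$ iterations, with residuals $N_1$ and $N_2$. Then $(N_2/(\sqrt{20}N_1))^{1/(T_2-T_1)}$ estimates the convergence factor.

Table 1 applies this estimate to Tables 3, 7 and 9 of [1]. "Constant" means $(1,\dots,1)$, and "ramp" means $(0,1/n,\dots,(n-1)/n)$.

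**TABLE 1.** Estimated and theoretical factors. Residuals are in units of $10^{-6}$.

| Problem | Start | $T_1$ | $N_1$ | $T_2$ | $N_2$ | Estimate | Theory |
|---|---|---|---|---|---|---|---|
| 6 | constant | 7 | 7.86 | 8 | 3.55 | 0.101 | 0.101 |
| 6 | ramp | 59 | 8.90 | 67 | 6.82 | 0.802 | 0.802 |
| 2 | constant | 9 | 6.19 | 10 | 4.41 | 0.159 | 0.160 |
| 2 | ramp | 16 | 9.14 | 18 | 6.08 | 0.386 | 0.386 |
| 8 | ramp | 8 | 6.21 | 9 | 4.56 | 0.164 | 0.164 |

Problem 2 has $g(\xi)=\ln(1+\xi)-\xi/n$, and its theoretical values are for the limit $a_*=0.7$. There $f(0.16)\approx0.156$ and $\chi(0.16)\approx-0.52$, so Corollary 10 applies with $h=0.16$ and $\bar k\approx0.1517$. In Problem 8, the ramp never activates $P_\Omega$, so $k_t$ remains zero.

### B. REMOVING THE INSTABILITY

Formula (2) pairs $d_t$ with a difference of operator values taken along $H_t$. We can instead take the difference along $d_t$, as in the BFGS method of Zhou and Li [17]. This requires no extra evaluation and preserves the descent identity.

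*Proposition 14:* Replace $y_t$ in (2) and (3) by $H_t-G_t$. Under (A1) and (A3), with $\varepsilon$ small and $0\neq v_0\in B_0$, we have $k_t\le\mu\varepsilon$ and $r_t=|m|+O(\varepsilon)$, whatever the value of $\Lambda$. On Problem 6, every infinite run then has factor $\varrho_1$.

*Proof:* We have $H_t-G_t=c\alpha_td_t+N(w_t)-N(v_t)$. The first term cancels in the numerator of $K_t$, so $\|K_t\|\le\alpha_t\varepsilon$. The estimates for $\alpha_t$, $v_{t+1}$ and $r_t$ in Lemma 6 use only the descent identity and the bound on $k_t$. This proves the first assertion.

On Problem 6, Remark 1 gives $k_t\le2$, so $v_t\to v^*$ as in the proof of Theorem 12. Applying the bound on $K_t$ on shrinking balls gives $k_t\to0$ and $r_t\to|m|$. ∎

## V. CONCLUSION

Near an interior solution with nearly scalar Jacobian, the method of [1] is governed by the explicit map (7). Under (A1)-(A3) and above the threshold (8), the angle stays small only for starting points on invariant lines. Constant starting vectors for problems such as Problem 6 lie on these lines, so they conceal the instability. Taking the operator difference along the search direction removes it.

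The analysis does not cover general Jacobians or solutions on the boundary of $\Omega$. The starting points in Theorem 13 are specially constructed, and typical behavior after an active projection is not determined here. We have also not proved that the starting points with factor $\varrho_3$ in Theorem 12 form a null set.

## APPENDIX

The entries below are rounded values of (7). With primes denoting derivatives in $x$, the last column is $\chi=2x\psi'/\psi-1$, where

$$z'=\frac b{\lambda e^2},\qquad W'=2(z-b)z'+a^2,\qquad\psi'=-a+z+(1+x)z'+\gamma\frac{W+(1+x)W'}{2\sqrt{(1+x)W}}.$$

A dash marks a value that is not needed.

**TABLE 2.** Values for Problem 6, with $a_*\approx0.917411755$.

| $k$ | $f(k)$ | $q(k)$ | $\chi(k)$ |
|---|---|---|---|
| 0.07 | 0.20626 | – | −0.111 |
| 0.08 | 0.20727 | – | 0.042 |
| 0.0855 | 0.20612 | 0.6887 | – |
| 0.0865 | 0.20580 | 0.6929 | – |
| 0.1 | 0.19870 | – | 0.348 |
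| 0.13 | 0.17116 | – | 0.815 |
| 0.14 | 0.16017 | – | 0.979 |
| 0.149 | 0.14997 | 0.8604 | 1.136 |
| 0.15 | 0.14883 | 0.8621 | – |
| 0.16 | 0.13734 | – | 1.341 |
| 0.2057 | 0.08625 | 0.9312 | – |
| 0.2062 | 0.08572 | 0.9317 | – |
| 0.21 | 0.08171 | – | 2.700 |

**TABLE 3.** Values for Problem 8, with $a_*=0.343\sqrt8$.

| $k$ | $f(k)$ | $q(k)$ | $\chi(k)$ |
|---|---|---|---|
| 0.003 | 0.04681 | – | – |
| 0.015 | 0.17319 | 0.4600 | −0.539 |
| 0.05 | 0.18069 | – | 0.595 |
| 0.07 | 0.13773 | – | 1.036 |
| 0.09 | 0.10055 | 0.9474 | – |
| 0.137 | 0.03687 | – | 4.077 |
| 0.172 | 0.00291 | – | – |
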